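# Riccati Hamiltonians for the primal-dual gradient method in optimal control: Minimal settling time and exact control-by-interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual gradient method for a linear-quadratic optimal control problem on $[0,T]$ is an infinite-dimensional port-Hamiltonian system whose Hamiltonian is a design choice. We ask for which choices it reaches the optimum in finite time. We weight the state by a positive definite $C^1$ matrix function $H$, the costate by $H^{-1}$, and the control and the initial multiplier by nonnegative scalars. In this class the settling time is at least $2T$. Equality holds if and only if the scalar weights vanish and $H$ is the solution of the Riccati terminal value problem. If the state is scalar, or if the coefficients and $H$ are analytic, no other choice settles at all. In every state dimension $n\ge2$ there are smooth time-varying exceptions, and we give sharp bounds for their settling times, which never exceed $2nT$. We also estimate the decay rate near the Riccati weight, extend the characterization of settling by time $2T$ to smooth convex state costs with bounded Hessian, and show that the matched optimizer delivers the exact linear model predictive feedback after time $T$.

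## 1. Introduction

A port-Hamiltonian (pH) system consists of an interconnection structure, a dissipation law and a Hamiltonian. In a physical model the Hamiltonian is the stored energy. When the system is an algorithm, the Hamiltonian can be chosen. This is the case for the continuous-time primal-dual gradient method, whose pH structure was identified in [14]. The constraints determine the interconnection, the cost determines the dissipation, and the Hamiltonian is the metric in which gradients are taken. Running the method alongside a plant gives suboptimal versions of model predictive control (MPC) [13, 16].

Gernandt and Schaller [6] carried this construction over to optimal control in continuous time, where the *optimizer dynamics* become infinite-dimensional. They studied exponential stability and control-by-interconnection, with the unweighted Hilbert norm as Hamiltonian; see also [5]. Van der Schaft [15] wrote the dynamics as a partial differential equation with constant weighting matrices. Iftime and van der Schaft [9] studied well-posedness and strong convergence for strictly convex costs. All of these convergence results are asymptotic. It seems not to have been asked whether the optimizer can *arrive* at the optimum, and how the answer depends on the Hamiltonian.

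A linear flow in finite dimensions never arrives at its equilibrium, but a hyperbolic equation can. Extinction of waves is known for absorbing boundaries [11] and for a singular damping [2]. It can also be enforced by nonlocal boundary feedback [3]. For first-order systems without interior coupling, Kmit and Lyul'ko [10] showed that extinction is equivalent to emptiness of the spectrum. Close to our condition is the differential equation by which Burke, Duffin and Hazony [1] characterize scalar distortionless transmission lines. In numerical analysis, transparent interface conditions give finite termination of Schwarz iterations [12]. In the optimizer dynamics, $n$ forward and $n$ backward waves are coupled throughout the horizon, and only the metric is at our disposal.

Our first and main contribution, Theorem 3.3, answers the question for linear-quadratic problems when the state and the costate carry mutually dual weights $H$ and $H^{-1}$. The least possible settling time is twice the horizon. It is attained exactly when the control and the initial multiplier have no inertia and $H$ is the Riccati solution. For scalar states, and for analytic coefficients and weights, every other choice has a finite exponential decay rate. For smooth systems this rigidity fails, and we determine sharp bounds for the exceptional settling times. Secondly, we prove that a weight at $C^1$-distance $\delta$ from a positive definite Riccati solution gives a decay rate of at least $\frac1{2T}\log\frac1\delta-O(1)$, which is sharp. Thirdly, for smooth convex state costs with bounded Hessian and a positive definite terminal weight, the Hessian of the value function is the only uniformly positive, bounded, smooth Hessian weight that always settles by time $2T$. Finally, in the linear-quadratic case without inertia, the Riccati weight is the only one for which the optimizer eventually returns the exact optimal initial costate for every moving initial state.

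Two ingredients are classical. One is the substitution $\lambda-Px$ of the Riccati sweep. The other is the integral representation of Jost solutions, which in scalar resonance theory links the support of a potential to the exponential type of a characteristic function [8, 17]. For $n=1$ our rigidity argument is of that kind. For systems the characteristic determinant no longer detects the support, and further arguments are needed.

Section 2 introduces the weighted dynamics and transforms them into a wave system. Section 3 treats finite-time convergence. Approximate weights and nonquadratic costs are the subject of Section 4, and Section 5 concerns the interconnection with a plant.

**Notation and preliminaries.** We write $\tau\in[0,T]$ for the time of the control problem and $t\ge0$ for the time of the algorithm. A prime denotes $\partial_\tau$. The Euclidean and spectral norms are $|\cdot|$, and $K$ is a positive constant that may change from line to line. Spectra refer to complexifications, and $\top$ never includes conjugation.

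If $F(s)=\int e^{-st}\,dm(t)$ for a nonzero matrix measure $m$ with compact support in $[0,\infty)$, we put $\operatorname{len}F:=\max\operatorname{supp}m$. The length of a product is at most the sum of the lengths. We use two standard theorems.

* *Paley–Wiener–Schwartz* [7, Theorem 7.3.1]. An entire function with $|F(s)|\le K(1+|s|)^Ne^{L\max\{0,-\operatorname{Re}s\}}$, where $L\geq0$, is the Laplace transform of a distribution supported in $[0,L]$.
* *Gearhart–Prüss* [4, Theorem V.1.11]. A $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator exists and is uniformly bounded on $\operatorname{Re}s>0$.

## 2. Weighted optimizer dynamics as a pH wave system

We first define the class of Hamiltonians and then separate the dynamics into forward and backward waves. Consider

$$
\begin{gathered}
\min_{x,u}\ \int_0^T\Big(\tfrac12x^\top Qx+g^\top x+\tfrac\alpha2|u|^2\Big)d\tau+\tfrac12x(T)^\top Sx(T)\\
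\text{s.t.}\quad x'=Ax+Bu+f,\qquad x(0)=x^0 .
\end{gathered}\tag{2.1}
$$

Here $x(\tau)\in\mathbb R^n$, $u(\tau)\in\mathbb R^m$, $\alpha>0$ and $f,g\in L^2$. The matrix functions $A,B,Q$ are $C^1$ on $[0,T]$, and $Q(\tau)$ and $S$ are symmetric positive semidefinite. Put

$$
G:=\alpha^{-1}BB^\top,\qquad \mathcal R(H):=H'+HA+A^\top H+Q-HGH .
$$

The Riccati problem

$$
\mathcal R(P)=0,\qquad P(T)=S\tag{2.2}
$$

has a unique solution on $[0,T]$. It is positive definite if $S$ is, and it does not depend on $x^0,f,g$.

**Definition 2.1.** A *weight* is a symmetric positive definite $H\in C^1([0,T],\mathbb R^{n\times n})$. For a weight $H$ and *inertias* $\mu,\nu\ge0$, the *weighted optimizer dynamics* are

$$
\begin{aligned}
H\,\partial_tx&=-\lambda'-A^\top\lambda-Qx-g, &\qquad \mu\,\partial_tu&=-\alpha u-B^\top\lambda,\\
H^{-1}\partial_t\lambda&=-x'+Ax+Bu+f, & \nu\,\partial_t\lambda_0&=x^0-x(t,0),
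\end{aligned}\tag{2.3}
$$

with $\lambda(t,0)=\lambda_0(t)$ and $\lambda(t,T)=Sx(t,T)$. Their Hamiltonian is

$$
\tfrac12\|z\|^2=\tfrac12\int_0^T\big(x^\top Hx+\lambda^\top H^{-1}\lambda+\mu|u|^2\big)\,d\tau+\tfrac\nu2|\lambda_0|^2,\qquad z=(x,u,\lambda,\lambda_0).\tag{2.4}
$$

If $\mu=0$, then $u=-\alpha^{-1}B^\top\lambda$ is dropped from the state. If $\nu=0$, then $\lambda_0$ is dropped and $x(t,0)=x^0$ is a boundary condition.

The dynamics of [6] correspond to $(H,\mu,\nu)=(I,1,1)$ and $S=0$, while [9, 15] impose the initial condition as for $\nu=0$. The pair $H,H^{-1}$ is what results from applying the unweighted method in the state coordinates $H^{1/2}x$. The characteristic speeds of (2.3) are $\pm1$ for every $H$, so a change of weight cannot simply speed up the clock.

The solution of the optimality system of (2.1) is a steady state of (2.3). The error with respect to it solves the homogeneous system, where $f,g,x^0$ vanish. We write this system as $\partial_tz=\mathcal Az$ in the Hilbert space with norm (2.4). The domain of $\mathcal A$ is given by $x,\lambda\in W^{1,2}$ and the boundary conditions.

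**Proposition 2.2.** *The operator $\mathcal A$ generates a contraction semigroup. Every $s\in\sigma(\mathcal A)$ with $\alpha+\mu s\neq0$ is an eigenvalue.*

*Proof.* Integration by parts gives the power balance

$$
\langle\mathcal Az,z\rangle=-\int_0^T\big(x^\top Qx+\alpha|u|^2\big)\,d\tau-x(T)^\top Sx(T)\le0 .
$$

Let $\alpha+\mu s\ne0$ and $G_s:=\frac{\alpha}{\alpha+\mu s}G$. Eliminating $u$ and $\lambda_0$ from $(s-\mathcal A)z=(h_x,h_u,h_\lambda,h_0)$ leaves

$$
\begin{aligned}
sHx&=-\lambda'-A^\top\lambda-Qx+Hh_x, & x(0)+\nu s\lambda(0)&=\nu h_0,\\
sH^{-1}\lambda&=-x'+Ax-G_s\lambda+H^{-1}h_\lambda+\tfrac{\mu}{\alpha+\mu s}Bh_u, &\quad \lambda(T)&=Sx(T).
\end{aligned}\tag{2.5}
$$

These are $2n$ linear differential equations with $2n$ boundary conditions. They are boundedly solvable unless the homogeneous problem has a nonzero solution. Dissipativity excludes this for $s>0$, and the Lumer–Phillips theorem applies. ∎

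The *settling time* and the *decay rate* are

$$
t_*:=\inf\{t\ge0: e^{t\mathcal A}=0\},\qquad \gamma:=\sup\Big\{a:\ \sup_{t\geq0} e^{at}\|e^{t\mathcal A}\|<\infty\Big\},
$$

with $\inf\emptyset=\infty$. By Baire's theorem, $t_*<\infty$ as soon as each solution reaches the optimum in some finite time. Moreover, $t_*<\infty$ implies $\gamma=\infty$, and $\gamma\le-\operatorname{Re}s$ for all $s\in\sigma(\mathcal A)$.

**Wave variables.** Set $H_0:=H(0)$ and

$$
D:=A-GH-\tfrac12H^{-1}\mathcal R(H),\qquad C:=\tfrac12H^{-1}\big(Q-HGH-H'-HA-A^\top H\big)H^{-1}.
$$

Let $\Psi'=D\Psi$ with $\Psi(0)=H_0^{-1/2}$, and define

$$
b:=\tfrac12\Psi^\top\mathcal R(H)\Psi,\qquad c:=\Psi^{-1}C\Psi^{-\top},\qquad r:=\big[\Psi^\top H(H+S)^{-1}(S-H)\Psi\big](T).\tag{2.6}
$$

All three matrices are symmetric. For $r$ this follows from $H(H+S)^{-1}(S-H)=H-2H(H+S)^{-1}H$.

**Lemma 2.3.** *Let $\mu=\nu=0$ and $f=g=0$. The substitution*

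$$
x=p-H^{-1}q,\qquad\lambda=Hp+q,\qquad p=\Psi v,\qquad q=\Psi^{-\top}w
$$

*turns the differential equations and the terminal condition in (2.3) into*

$$
\partial_tv+v'=cw,\qquad \partial_tw-w'=bv,\qquad w(t,T)=rv(t,T).\tag{2.7}
$$

*At $\tau=0$ we have $x=H_0^{-1/2}(v-w)$ and $\lambda=H_0^{1/2}(v+w)$.*

*Proof.* Since $2p=x+H^{-1}\lambda$ and $2q=\lambda-Hx$, the equations (2.3) give

$$
\begin{aligned}
2(\partial_tp+p')&=(A-H^{-1}Q)x-(H^{-1}H'H^{-1}+H^{-1}A^\top+G)\lambda=2Dp+2Cq,\\
2(\partial_tq-q')&=(H'+HA+Q)x+(A^\top-HG)\lambda=\mathcal R(H)p+2D^\top q .
\end{aligned}
$$

The factors $\Psi$ and $\Psi^{-\top}$ remove the terms $Dp$ and $D^\top q$. At $\tau=T$, the condition $\lambda=Sx$ reads $(H+S)H^{-1}q=(S-H)p$. The values at $\tau=0$ follow from $\Psi(0)=H_0^{-1/2}$. ∎

Thus the Riccati residual is the coefficient that reflects forward waves into backward waves. If $H=P$ and $x^0=0$, then $w$ leaves the interval by time $T$, and $v$ leaves it by time $2T$. The main work lies in the converse, since reflections may cancel one another.

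**The characteristic matrix.** For $s\in\mathbb C$ let the matrices $V(s,\cdot),W(s,\cdot)$ solve

$$
V'=cW,\qquad W'=2sW-bV\tag{2.8}
$$

with $V(s,T)=I$ and $W(s,T)=r$. Equivalently,

$$
V(\tau)=I-\int_\tau^TcW\,d\sigma,\qquad W(\tau)=e^{-2s(T-\tau)}r+\int_\tau^Te^{-2s(\sigma-\tau)}bV\,d\sigma.\tag{2.9}
$$

The solutions of (2.7) with time dependence $e^{st}$ are $e^{s(t-\tau)}(V\eta,W\eta)$, $\eta\in\mathbb C^n$. Hence, for $\mu=\nu=0$, the spectrum of $\mathcal A$ is the zero set of $\det\Delta$, where

$$
\Delta(s):=V(s,0)-W(s,0).
$$

**Lemma 2.4.** *There are continuous real matrix functions $k_1,k_2$ on $[0,T]$ such that*

$$
V(s,0)=I+\int_0^Tk_1(\xi)e^{-2s\xi}d\xi,\qquad W(s,0)=e^{-2sT}r+\int_0^Tk_2(\xi)e^{-2s\xi}d\xi .
$$

*With $k:=k_2-k_1$ we therefore have*

$$
\Delta(s)=I-e^{-2sT}r-\int_0^Tk(\xi)e^{-2s\xi}d\xi .\tag{2.10}
$$

*Moreover:*

* *(a) If $r=0$, then $|k(\xi)-b(\xi)|\le K\int_\xi^T|b|\,d\sigma$ for all $\xi\in[0,T]$.*
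* *(b) If $b,c\in C^\infty([0,T])$, then $k\in C^\infty([0,T])$.*
* *(c) If $W(s,0)=0$ for all $s>0$, then $r=0$ and $b=0$.*

*Proof.* See Appendix A. ∎

We measure the extent of the mismatch between $H$ and $P$ by

$$
\theta:=\sup\big(\{0\}\cup\{\tau\in[0,T]:H(\tau)\ne P(\tau)\}\big).
$$

Then

$$
\operatorname{len}\Delta=2\theta.\tag{2.11}
$$

Indeed, if $r\neq0$, both sides equal $2T$. If $r=0$, Lemma 2.4(a) and Gronwall's lemma show that $k$ vanishes on an interval $[\xi,T]$ if and only if $b$ does. By uniqueness for (2.2), this happens if and only if $H=P$ there.

## 3. Convergence in finite time

We begin by showing that any inertia prevents finite-time convergence. In particular, the unweighted dynamics of [6] do not settle for quadratic costs.

**Proposition 3.1.** *If $\mu>0$ or $\nu>0$, then $\sigma(\mathcal A)\neq\emptyset$. Hence $\gamma<\infty$ and $t_*=\infty$.*

*Proof.* Let $\mu>0$. Fix $0\ne\eta\in\mathbb R^m$ and put

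$$
u_j(\tau)=\sin(j\tau)\eta,\qquad x_j(\tau)=\int_0^\tau Bu_j\,d\sigma-\frac\tau T\int_0^TBu_j\,d\sigma .
$$

Then $x_j$ vanishes at both ends, and $x_j\to0$ and $x_j'-Bu_j\to0$ uniformly. With zero multipliers we obtain $z_j\in D(\mathcal A)$ such that $(\mathcal A+\alpha/\mu)z_j\to0$ and $\liminf\|z_j\|>0$. Thus $-\alpha/\mu\in\sigma(\mathcal A)$.

Let $\mu=0<\nu$. By (2.5) and the substitution of Lemma 2.3, the eigenvalues are the zeros of

$$
\det\big(\Delta(s)+\nu sH_0(V+W)(s,0)\big).
$$

By Lemma 2.4, this entire function has exponential type and is asymptotic to $(\nu s)^n\det H_0$ as $s\to+\infty$. A zero-free entire function of exponential type has the form $e^{c_0+c_1s}$, so a zero exists. ∎

Without inertia there is a dichotomy, together with an exact formula for the settling time.

**Proposition 3.2.** *Let $\mu=\nu=0$. If $\det\Delta\not\equiv1$, then $\mathcal A$ has infinitely many eigenvalues. If $\det\Delta\equiv1$, then*

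$$
t_*=2T+\operatorname{len}\Delta^{-1}.\tag{3.1}
$$

*Proof.* *Step 1: The dichotomy.* Suppose that $\det\Delta$ has finitely many zeros. By Hadamard's factorization it is a polynomial times $e^{c_1s}$, and $c_1$ is real because $\det\Delta$ is real on $\mathbb R$. By (2.10) it tends to $1$ as $s\to+\infty$. Therefore $\det\Delta\equiv1$.

Assume this from now on. Then $\Delta^{-1}=\operatorname{adj}\Delta$ is the Laplace transform of a compactly supported measure, and we put $d:=\operatorname{len}\Delta^{-1}$. We work in the variables $z=(v,w)$, where $\mathcal Az=(-v'+cw,\,w'+bv)$ with $v(0)=w(0)$ and $w(T)=rv(T)$. Let $\operatorname{Re}s=-a\le0$.

*Step 2: $t_*\le2T+d$.* With $\Sigma=\operatorname{diag}(I,-I)$, the equation $(s-\mathcal A)z=h$ reads

$$
z'=\begin{bmatrix}-sI&c\\-b&sI\end{bmatrix}z+\Sigma h .\tag{3.2}
$$

Differentiating $|z|^2$ shows that the propagator of (3.2) satisfies $|\Phi(\tau,\sigma)|\le Ke^{a|\tau-\sigma|}$. The solution is

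$$
\begin{aligned}
z(\tau)&=\Phi(\tau,T)\begin{bmatrix}I\\r\end{bmatrix}\eta-\int_\tau^T\Phi(\tau,\sigma)\Sigma h(\sigma)\,d\sigma,\\
\eta&=e^{-sT}\Delta(s)^{-1}\begin{bmatrix}I&-I\end{bmatrix}\int_0^T\Phi(0,\sigma)\Sigma h(\sigma)\,d\sigma .
\end{aligned}\tag{3.3}
$$

For $\sigma<\tau$, the integral kernel $\Gamma(\tau,\sigma)$ of the resolvent thus obeys

$$
|\Gamma(\tau,\sigma)|\le Ke^{a(T-\tau)}e^{aT}e^{ad}e^{a\sigma}\le Ke^{a(2T+d)} .
$$

Since $b,c,r$ are symmetric, integration by parts shows that $\mathcal A$ is symmetric for the bilinear form $\int_0^Tz^\top\Pi\tilde z\,d\tau$, where $\Pi(v,w)=(w,v)$. Hence $\Gamma(\sigma,\tau)=\Pi\,\Gamma(\tau,\sigma)^\top\Pi$, and the final bound also holds for $\sigma>\tau$. Consequently

$$
\|(s-\mathcal A)^{-1}\|\le Ke^{a(2T+d)}.
$$

The resolvent is also bounded on $\operatorname{Re}s\ge0$, near the imaginary axis by a Neumann series and elsewhere because the semigroup is bounded. Now $\langle(s-\mathcal A)^{-1}h,\tilde h\rangle$ is the Laplace transform of $\langle e^{t\mathcal A}h,\tilde h\rangle$. The Paley–Wiener–Schwartz theorem gives $e^{t\mathcal A}=0$ for $t\ge2T+d$.

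*Step 3: $t_*\ge2T+d$.* From $(s-\mathcal A)^{-1}=\int_0^{t_*}e^{-st}e^{t\mathcal A}dt$ we get $\|(s-\mathcal A)^{-1}\|\le Ke^{at_*}$. Let $V_0,W_0$ solve (2.8) with $V_0(0)=W_0(0)=I$. By symmetry of $b$ and $c$, the matrix $e^{-2s\tau}(V^\top W_0-W^\top V_0)$ is independent of $\tau$. Comparing its values at the two ends yields

$$
W_0(T)-rV_0(T)=e^{2sT}\Delta(s)^\top .
$$

For $\eta\in\mathbb C^n$ define

$$
z(\tau)=e^{-s(\tau+T)}\begin{bmatrix}V_0(\tau)\\W_0(\tau)\end{bmatrix}\Delta(s)^{-\top}\eta,\qquad z_\eta(\tau)=\begin{bmatrix}0\\ \tau\eta/T\end{bmatrix}.
$$

Then $z=(v,w)$ solves (3.2) with $h=0$, $v(0)=w(0)$ and $w(T)-rv(T)=\eta$. Hence $z-z_\eta\in D(\mathcal A)$ and $\|(s-\mathcal A)(z-z_\eta)\|\le K(1+|s|)|\eta|$. The resolvent bound and (3.2) give

$$
\big|e^{-2sT}V_0(T)\Delta(s)^{-\top}\eta\big|=|v(T)|\le K\|z\|_{W^{1,2}}\le K(1+|s|)^2e^{at_*}|\eta| .
$$

Variation of constants in (2.8) and Gronwall's lemma bound $V_0$ and $W_0$ uniformly for $a\ge0$. It follows that $|W_0(\tau)|\le e^{-2a\tau}+K/a$, and so $V_0(T)=I+O(1/a)$. For all large $a$ we conclude that

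$$
|e^{-2sT}\Delta(s)^{-1}|\le K(1+|s|)^2e^{at_*}.
$$

The left-hand side is bounded on every right half-plane. By the Paley–Wiener–Schwartz theorem, $2T+d=\operatorname{len}(e^{-2sT}\Delta^{-1})\le t_*$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $H$ be a weight and $\mu,\nu\ge0$. Then $\gamma=\infty$ if and only if $t_*<\infty$. Furthermore:*

* *(a) Always $t_*\ge2T$. Equality holds if and only if $\mu=\nu=0$ and $H=P$.*
* *(b) If $t_*<\infty$ and $H\ne P$, then $\mu=\nu=0$, $n\ge2$, $H(T)=S$, and*

$$
2T+\frac{2\theta}{n-1}\ \le\ t_*\ \le\ 2T+2(n-1)\theta .\tag{3.4}
$$

* *(c) If $n=1$, or if $A,B,Q,H$ are real-analytic on the closed interval $[0,T]$, then $t_*<\infty$ if and only if $\mu=\nu=0$ and $H=P$.*

*Proof.* If $\mu=\nu=0$ and $H=P$, then $b=0$ and $r=0$. Thus $\Delta=I$, and $t_*=2T$ by (3.1).

Conversely, let $\gamma=\infty$. Propositions 3.1 and 3.2 give $\mu=\nu=0$, $\det\Delta\equiv1$ and $t_*=2T+d<\infty$, where $d=\operatorname{len}\Delta^{-1}$. Each of $\Delta$ and $\Delta^{-1}$ is the adjugate of the other. By (2.11),

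$$
d\le2(n-1)\theta,\qquad 2\theta\le(n-1)d .
$$

This proves (a), the bounds (3.4), and the case $n=1$ of (c).

For $|\omega|=1$, let $s\to i\infty$ along the sequence on which $e^{-2sT}=\omega$. By (2.10) and the Riemann–Lebesgue lemma, $\det(I-\omega r)=1$. Hence $r$ is nilpotent. Being real and symmetric, it vanishes. This means $H(T)=S$ and completes (b).

In the analytic case $b$ and $c$ are analytic. Suppose that $b\not\equiv0$, and let $E_*:=b^{(j)}(T)$ be its first nonzero derivative at $T$, with $j\ge0$. By Lemma 2.4(a) and (b), $k$ is smooth and $k-b=O((T-\xi)^{j+1})$. So $k^{(l)}(T)=0$ for $l<j$, and $k^{(j)}(T)=E_*$.

Put $N=n(j+1)$ and $\zeta=1/(2s)$. Repeated integration by parts in (2.10) gives, for $s\in i\mathbb R$ with $|s|\to\infty$,

$$
\Delta(s)=F(\zeta)+e^{-2sT}E(\zeta)+O(|\zeta|^{N+1}),
$$

where

$$
F(\zeta)=I-\sum_{l=0}^{N-1}\zeta^{l+1}k^{(l)}(0),\qquad E(\zeta)=\sum_{l=0}^{N-1}\zeta^{l+1}k^{(l)}(T)=\zeta^{j+1}\big(E_*+O(\zeta)\big).
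$$

Along each of the sequences used above, the polynomial $\det(F(\zeta)+\omega E(\zeta))-1$ is therefore $O(|\zeta|^{N+1})$. Its coefficients of $\zeta^0,\dots,\zeta^N$ vanish for all $|\omega|=1$, hence identically in $\omega$.

For $1\le l\le n$, the coefficient of $\omega^l\zeta^{l(j+1)}$ is the $l$-th elementary symmetric function of the eigenvalues of $E_*$. Thus $E_*$ is nilpotent. It is also real and symmetric, so $E_*=0$, a contradiction. We conclude that $b=0$. Together with $r=0$, this gives $H=P$. ∎

In particular, a finite settling time never exceeds $2nT$. For constant $A,B,Q$ and without inertia, a constant weight settles if and only if it equals $S$ and $S$ solves the algebraic Riccati equation. This is the usual choice of terminal weight in MPC.

The next result shows that analyticity cannot be replaced by smoothness and that (3.4) is sharp.

**Proposition 3.4.** *Let $n\ge2$ and $\theta\in(0,T]$. Each bound in (3.4) is attained, with this value of $\theta$ and with $H=S=I$, by a problem with $C^\infty$ coefficients, $Q\succ0$ and invertible $B$. In particular, every value in $(2T,2nT]$ occurs as a settling time.*

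*Proof.* Let $k$ be any smooth symmetric matrix function on $[0,T]$ of sufficiently small supremum norm. Choose

$$
A=\tfrac12e^{2\tau}k,\qquad Q=I+A,\qquad B=\sqrt\alpha\,(I-A)^{1/2},\qquad H=S=I .
$$

Then $\mathcal R(H)=4A$, $D=-I$ and $C=0$. Hence $\Psi=e^{-\tau}I$, $b=k$, $c=0$ and $r=0$. By (2.9),

$$
\Delta(s)=I-\int_0^Tk(\xi)e^{-2s\xi}d\xi .\tag{3.5}
$$

Let $\phi$ be the Laplace transform of a nonnegative function in $C^\infty(\mathbb R)$ with support $[0,L]$. Then $\phi^j$ has a smooth density with support $[0,jL]$. With the nilpotent $n\times n$ Jordan block $J$, put

$$
F=(I+\varepsilon\phi J)^\top(I+\varepsilon\phi J).
$$

This matrix is symmetric and has determinant one. As polynomials in $\phi$, the matrices $F$ and $F^{-1}$ have degrees $2$ and $2(n-1)$. Their leading coefficients are $\varepsilon^2J^\top J\neq0$ and $\varepsilon^{2n-2}J^{n-1}(J^\top)^{n-1}\ne0$. Therefore

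$$
\operatorname{len}F=2L,\qquad\operatorname{len}F^{-1}=2(n-1)L.
$$

For small $\varepsilon>0$, we can realize in (3.5) either $\Delta=F$ with $L=\theta$, or $\Delta=F^{-1}$ with $L=\theta/(n-1)$. By (2.11) and (3.1), these choices attain the upper and the lower bound, respectively. ∎

**Problems without terminal cost.** By Theorem 3.3, settling requires $S=H(T)\succ0$. If $Q\succ0$, this can always be arranged without changing the optimal trajectory. On feasible pairs,

$$
\tfrac\varepsilon2|x(T)|^2-\varepsilon\int_0^Tx^\top(Ax+Bu+f)\,d\tau=\tfrac\varepsilon2|x^0|^2 .
$$

Add the left-hand side to the cost and use $u-\varepsilon\alpha^{-1}B^\top x$ as the new control. For small $\varepsilon>0$ the result is again of the form (2.1), with $A,Q,g,S$ replaced by

$$
A+\varepsilon G,\qquad Q-\varepsilon(A+A^\top)-\varepsilon^2G,\qquad g-\varepsilon f,\qquad S+\varepsilon I .
$$

Its Riccati solution is $P+\varepsilon I$, which is a weight.

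## 4. Approximate weights and nonquadratic costs

In this section we examine what remains of Theorem 3.3 for inexact weights, positive inertias and nonquadratic state costs.

**Decay rates.** The substitution of Lemma 2.3 remains valid when $G$ is replaced by the complex symmetric matrix $G_s$. Applying it to (2.5) gives coefficients $\Psi_s,b_s,c_s,r_s$. The homogeneous boundary condition at $\tau=0$ becomes $v(0)=\rho_sw(0)$, where

$$
\rho_s=2(I+\nu sH_0)^{-1}-I .
$$

Let $V,W$ solve (2.9) with these coefficients and put $\Delta_{\mu,\nu}(s):=V(s,0)-\rho_sW(s,0)$. Away from the finitely many real poles of $G_s$ and $\rho_s$, this function is holomorphic, and the zeros of its determinant are the eigenvalues of $\mathcal A$.

**Proposition 4.1.** *Let $S\succ0$. There are $\delta_0,K>0$, depending only on the problem, such that $\delta:=\|H-P\|_{C^1}+\mu+\nu\le\delta_0$ implies*

$$
\frac1{2T}\log\frac1\delta-K\ \le\ \gamma\ \le\ \frac1{2T}\log\frac1{|H(T)-S|}+K ,
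$$

*where $\log(1/0)=\infty$.*

*Proof.* By Theorem 3.3 we may assume $\delta>0$. Let $a>0$ satisfy $\mu a\le\alpha/2$ and $\nu a|H_0|\le1/2$, and let $\operatorname{Re}s\ge-a$. Then $G_s,b_s,c_s,\rho_s$ are uniformly bounded, and $\Psi_s^{\pm1}$ are uniformly bounded in $C^1$. We have $b_s=b^0+sb^1$, where

$$
b^0=\tfrac12\Psi_s^\top\mathcal R(H)\Psi_s,\qquad b^1=\frac{\mu}{2(\alpha+\mu s)}\Psi_s^\top HGH\Psi_s .
$$

Thus $|r_s|+\|b^0\|_\infty+\|b^1\|_{C^1}\le K\delta$. In (2.9), integrate the term containing $sb^1$ by parts and use $V'=c_sW$. This gives

$$
\|W\|_\infty\le K\delta e^{2aT}\big(\|V\|_\infty+\|W\|_\infty\big),\qquad\|V-I\|_\infty\le K\|W\|_\infty .
$$

Define $a$ by $\delta e^{2aT}=\varepsilon_0$, with a small constant $\varepsilon_0>0$. For small $\delta_0$ this $a$ meets the requirements above, because $\delta a\to0$ as $\delta\to0$. The two estimates then yield $|\Delta_{\mu,\nu}(s)-I|\le\frac12$.

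Solving (2.5) as in (3.3), with $[\,I\ \ {-\rho_s}\,]$ in place of $[\,I\ \ {-I}\,]$ and with the boundary datum included, shows that the resolvent is bounded on $-a\le\operatorname{Re}s\le1$. By contractivity it is also bounded on $\operatorname{Re}s\geq1$. The Gearhart–Prüss theorem gives $\gamma\ge a$, which is the lower bound.

For the upper bound let $H(T)\ne S$, and put $s_j=s+i\pi j/T$ with $s$ in a compact set. As $j\to\infty$, the matrices $G_{s_j}$ tend to $G$ or to $0$, and $\rho_{s_j}\to\pm I$. Hence $b_{s_j},c_{s_j},r_{s_j}$ converge uniformly. The limit $r_\infty$ is real and symmetric, and $|r_\infty|\ge|H(T)-S|/K$ by (2.6).

The solution of (2.9) depends continuously on the coefficients, uniformly for $s$ in a vertical strip. Lemma 2.4 and the Riemann–Lebesgue lemma therefore give

$$
\Delta_{\mu,\nu}(s_j)\to I\mp e^{-2sT}r_\infty
$$

locally uniformly in $s$. The determinant of the limit has a zero with real part $\frac1{2T}\log|r_\infty|$. By Hurwitz's theorem, real parts of eigenvalues of $\mathcal A$ approach this number, and the upper bound follows. ∎

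Suppose that the coefficients are constant and $S\succ0$ solves the algebraic Riccati equation. For constant $H\to S$ and $\mu+\nu\le|H-S|$, the two bounds combine to

$$
\gamma=\frac1{2T}\log\frac1{|H-S|}+O(1).
$$

Asymptotically, each round trip of duration $2T$ gains about as many digits as the weight has correct digits.

The Riccati weight can also be characterized without leaving the class of positive inertias.

**Corollary 4.2.** *Let $n=1$, or let $A,B,Q,H$ be real-analytic on $[0,T]$. If $H=P$, then $\gamma\to\infty$ as $(\mu,\nu)\to0$. Otherwise $\gamma$ stays bounded as $(\mu,\nu)\to0$.*

*Proof.* The first claim follows from Proposition 4.1. If $H\ne P$, then $\det\Delta$ has a zero by Proposition 3.2 and Theorem 3.3(c). Since $\Delta_{\mu,\nu}\to\Delta$ locally uniformly, Hurwitz's theorem provides eigenvalues near this zero. ∎

**Nonquadratic state costs.** Let $A,B$ be constant, $f=0$ and $S\succ0$. Replace the running state cost in (2.1) by $\ell(x)$, where $\ell\in C^\infty(\mathbb R^n)$ and $0\preceq\nabla^2\ell\preceq KI$. Let $\mathcal V(\tau,x)$ be the value function. We call $U\in C^\infty([0,T]\times\mathbb R^n)$ a *potential* if $K^{-1}I\preceq\nabla^2U\preceq KI$ for some $K$. Gradients and Hessians refer to $x$.

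For a potential $U$, consider (2.3) with $\mu=\nu=0$, with $\nabla\ell(x)$ in place of $Qx+g$, and with the state-dependent weight $H=\nabla^2U(\tau,x(t,\tau))$. We do not claim that these dynamics are monotone in a fixed Hilbert norm. In the variables

$$
p=\lambda+\nabla U(\tau,x),\qquad q=\lambda-\nabla U(\tau,x),
$$

which are global smooth coordinates, they are semilinear:

$$
\begin{gathered}
\partial_tp+p'=F_2-F_1,\qquad\partial_tq-q'=F_2+F_1,\\
F_1=A^\top\lambda+\nabla\ell(x),\qquad F_2=(\partial_\tau\nabla U)(\tau,x)+H(Ax-G\lambda).
\end{gathered}\tag{4.1}
$$

At $\tau=0$ we have $p=q+2\nabla U(0,x^0)$. At $\tau=T$, the relation $p=Sx+\nabla U(T,x)$ determines $x$, and hence $q=Sx-\nabla U(T,x)$, as a smooth function of $p$.

We take bounded measurable initial values and understand (4.1) in integrated form along characteristics. The contraction principle on short time steps gives unique local solutions. They persist while they are bounded, and they depend continuously differentiably on the initial value in the supremum norm.

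**Theorem 4.3.** *Under these assumptions $\mathcal V$ is a potential. For every potential $U$ the following are equivalent:*

* *(i) $\nabla^2U=\nabla^2\mathcal V$ on $[0,T]\times\mathbb R^n$.*
* *(ii) For every $x^0$ and every bounded initial value, the solution is global and equals the optimal pair $(\hat x,\hat\lambda)$ almost everywhere for each $t\ge2T$.*
* *(iii) For every $x^0$, the same holds for all initial values sufficiently close to $(\hat x,\hat\lambda)$ in the supremum norm.*

*Proof.* *Step 1: The value function.* For $\xi\in\mathbb R^n$ let $(x_\xi,\lambda_\xi)$ solve

$$
x'=Ax-G\lambda,\qquad\lambda'=-A^\top\lambda-\nabla\ell(x),\qquad(x,\lambda)(T)=(\xi,S\xi).
$$

By convexity this pair is optimal on each interval $[\tau,T]$, and $\lambda_\xi(\tau)$ is a subgradient of $\mathcal V(\tau,\cdot)$ at $x_\xi(\tau)$.

Let $P_\xi$ solve (2.2) with $Q=\nabla^2\ell(x_\xi)$. It lies between the positive definite solutions for $Q=0$ and $Q=KI$. The variational equations give

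$$
\partial_\xi\lambda_\xi=P_\xi\,\partial_\xi x_\xi,\qquad(\partial_\xi x_\xi)'=(A-GP_\xi)\,\partial_\xi x_\xi .
$$

So $(\partial_\xi x_\xi)^{-1}$ is uniformly bounded, and $\xi\mapsto x_\xi(\tau)$ is a diffeomorphism by Hadamard's global inverse function theorem. It follows that $\mathcal V$ is smooth, with

$$
\nabla\mathcal V(\tau,x_\xi)=\lambda_\xi,\qquad\nabla^2\mathcal V(\tau,x_\xi)=P_\xi.
$$

Thus $\mathcal V$ is a potential. Differentiating the first identity in $\tau$ gives

$$
\partial_\tau\nabla\mathcal V+\nabla^2\mathcal V\,(Ax-G\nabla\mathcal V)+A^\top\nabla\mathcal V+\nabla\ell=0 .\tag{4.2}
$$

*Step 2: (i) implies (ii).* The dynamics depend only on $\nabla^2U$, so we may take $U=\mathcal V$. By (4.2), the system (4.1) becomes

$$
\partial_tq-q'=(A-GH)^\top q,\qquad q(t,T)=0,\qquad\partial_tp+p'=(A-GH)^\top q-2F_1 .
$$

The right-hand sides grow at most linearly, so solutions are global. Integration along characteristics shows that $q=0$ for $t>T-\tau$.

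Let $t>T+\tau$. The forward characteristic through $(t,\tau)$ starts at $(t-\tau,0)$ and lies in the region where $q=0$. Along it, $p/2=\lambda=\nabla\mathcal V(\tau,x)$, and therefore

$$
\frac{d\lambda}{d\tau}=-A^\top\lambda-\nabla\ell\big([\nabla\mathcal V(\tau,\cdot)]^{-1}(\lambda)\big),\qquad\lambda|_{\tau=0}=\nabla\mathcal V(0,x^0).
$$

The optimal costate solves the same initial value problem. Hence $(x,\lambda)(t,\tau)=(\hat x,\hat\lambda)(\tau)$. This proves (ii), which clearly implies (iii).

*Step 3: (iii) implies (i).* Fix $\xi$ and take $x^0=x_\xi(0)$. The right-hand sides of (2.3) vanish at the optimum, so the variation of the weight does not enter the linearization there. The linearization is thus the homogeneous system (2.3) with

$$
Q=\nabla^2\ell(x_\xi),\qquad H(\tau)=\nabla^2U(\tau,x_\xi(\tau)).
$$

By (iii), the solution map at time $2T$ is locally constant. Its derivative $e^{2T\mathcal A}$ therefore vanishes on bounded functions, and by density on $L^2$. Theorem 3.3(a) gives

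$$
\nabla^2U(\tau,x_\xi(\tau))=P_\xi(\tau)=\nabla^2\mathcal V(\tau,x_\xi(\tau)).
$$

By Step 1, the trajectories $x_\xi$ cover $[0,T]\times\mathbb R^n$. ∎

## 5. Control-by-interconnection via matched optimizer dynamics

We return to (2.1), with $f=g=0$ and $\mu=\nu=0$. Following [6], the initial state $x^0(t)$ is now an input, and $\lambda_0(t)$ is the collocated output. An exact solver would return $\lambda_0=P(0)x^0$. A *strong solution* is a solution $(x,\lambda)\in C([0,\infty),W^{1,2})\cap C^1([0,\infty),L^2)$ of (2.3) for some input.

**Proposition 5.1.** *For a weight $H$ the following are equivalent:*

* *(i) $H=P$.*
* *(ii) Every strong solution satisfies $\lambda_0(t)=P(0)x^0(t)$ for all $t\ge T$.*
* *(iii) There is a matrix $Z$ such that every strong solution satisfies $\lambda_0(t)=Zx^0(t)$ for all sufficiently large $t$.*

*Proof.* By Lemma 2.3,

$$
\lambda_0(t)=H_0x^0(t)+2H_0^{1/2}w(t,0).
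$$

If $H=P$, then $\partial_tw=w'$ and $w(t,T)=0$. So $w(t,0)=0$ for $t\ge T$, whatever the input. This proves (ii), which implies (iii).

Assume (iii) and apply it to the solutions $(v,w)=e^{s(t-\tau)}(V\eta,W\eta)$ with $s>0$ and $\eta\in\mathbb R^n$. This gives

$$
H_0^{1/2}(V+W)(s,0)=ZH_0^{-1/2}(V-W)(s,0).
$$

Letting $s\to\infty$ and using Lemma 2.4 shows that $Z=H_0$. Then $W(s,0)=0$ for all $s>0$. By Lemma 2.4(c), $b=0$ and $r=0$, that is, $H=P$. ∎

Now let $H=P$, and connect a plant with state $x_p$ and input $u_p$ through $x^0=x_p$ and $u_p=-\alpha^{-1}B(0)^\top\lambda_0$. Along every closed-loop trajectory whose optimizer part is a strong solution,

$$
u_p(t)=-\alpha^{-1}B(0)^\top P(0)x_p(t),\qquad t\ge T .
$$

This is the exact continuous-time MPC feedback of (2.1). The identity requires no separation of time scales, and the plant need not be linear, passive or stable. If the optimizer is initialized at zero, then $w\equiv0$ and the identity holds from $t=0$.

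For constant $B$, the power-preserving coupling of [6] uses instead $x^0=\alpha^{-1}By_p$, where $y_p$ is the plant output. After time $T$ it reduces to the static feedback $u_p=-\alpha^{-2}B^\top P(0)By_p$.

## 6. Conclusions

The choice of Hamiltonian decides whether the primal-dual optimizer dynamics reach the optimum or only approach it. Among mutually dual weights for state and costate, and without inertia, the Riccati solution is the only weight that settles in the minimal time $2T$. It is also the only one that eventually makes the port of the optimizer memoryless. For scalar states, and for analytic coefficients and weights, it is the only weight that settles at all. Smooth systems can settle later, but not after $2nT$.

These results describe the limits of the method. They do not remove the cost of computing the Riccati solution or the value function, although Proposition 4.1 quantifies the benefit of an approximate Riccati solution. We have not treated independent primal and dual weights, which produce several wave speeds, or inequality constraints.

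## Appendix A. Proof of Lemma 2.4

*Step 1: The representation.* On $\Omega=\{(\tau,\xi):\tau,\xi\ge0,\ \tau+\xi\le T\}$ consider the system

$$
\begin{aligned}
\kappa_1(\tau,\xi)&=-c(T-\xi)r-\int_\tau^{T-\xi}c(\sigma)\kappa_2(\sigma,\xi)\,d\sigma,\\
\kappa_2(\tau,\xi)&=b(\tau+\xi)+\int_\tau^{\tau+\xi}b(\sigma)\kappa_1(\sigma,\tau+\xi-\sigma)\,d\sigma ,
\end{aligned}\tag{A.1}
$$

and write it as $\kappa=\kappa^0+\mathcal K\kappa$. Both integrals run over parts of $[\tau,T]$. They evaluate $\kappa$ only at points whose coordinate sum is at least $\tau+\xi$. Hence, if $|\kappa(\tau,\xi)|\le\beta(\tau+\xi)$ with $\beta$ nonincreasing, induction gives

$$
|(\mathcal K^j\kappa)(\tau,\xi)|\le\beta(\tau+\xi)\,\frac{K^j(T-\tau)^j}{j!}.\tag{A.2}
$$

Taking $\beta$ constant shows that $\kappa=\sum_{j\geq0}\mathcal K^j\kappa^0$ is a continuous solution of (A.1). By Fubini's theorem, the functions

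$$
I+\int_0^{T-\tau}\kappa_1(\tau,\xi)e^{-2s\xi}d\xi,\qquad e^{-2s(T-\tau)}r+\int_0^{T-\tau}\kappa_2(\tau,\xi)e^{-2s\xi}d\xi
$$

satisfy (2.9), so they equal $V$ and $W$. Set $k_1=\kappa_1(0,\cdot)$ and $k_2=\kappa_2(0,\cdot)$.

*Step 2: Proof of (a).* If $r=0$, then $\kappa^0=(0,b(\tau+\xi))$ and

$$
|(\mathcal K\kappa^0)(\tau,\xi)|\le\|c\|_\infty\int_{\tau+\xi}^T|b|\,d\sigma .
$$

Applying (A.2) to $\mathcal K\kappa^0$ and summing gives $|\kappa-\kappa^0|\le K\int_{\tau+\xi}^T|b|\,d\sigma$. At $\tau=0$ this yields (a).

*Step 3: Proof of (b).* Insert the second equation of (A.1) into the first and shift the outer variable of integration:

$$
\kappa_1(\tau,\xi)=-c(T-\xi)r-\int_{\tau+\xi}^Tc(\eta-\xi)\Big(b(\eta)+\int_{\eta-\xi}^{\eta}b(\sigma)\kappa_1(\sigma,\eta-\sigma)\,d\sigma\Big)d\eta .
$$

On the right, $\tau$ and $\xi$ occur only in $c$ and in the limits of integration. The first derivatives of the right-hand side therefore involve no derivative of $\kappa_1$. If $b$ and $c$ are smooth, $\kappa_1\in C^j(\Omega)$ thus implies $\kappa_1\in C^{j+1}(\Omega)$. So $\kappa_1$ is smooth, and by (A.1) so is $\kappa_2$.

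*Step 4: Proof of (c).* If $W(s,0)=0$ for all $s>0$, uniqueness of the Laplace transform gives $r=0$ and $\kappa_2(0,\cdot)=0$. The second equation of (A.1) then implies $|b(\xi)|\le K\int_0^\xi|b|\,d\sigma$. Gronwall's lemma gives $b=0$. ∎
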